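# The least number of powers needed to calculate the probability density of a strictly stable law

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tail of a strictly stable density is usually calculated from a partial sum of its series in the powers $x^{-\alpha n-1}$, which is accurate beyond a threshold coordinate. This article studies how far any sum of powers can move that threshold. Fix a non-degenerate strictly stable law with parameters $(\alpha,\theta)$ and positive mass on $x>0$. Require an absolute error of at most $\varepsilon$ on $[X,\infty)$, and put $L=\ln(1/\varepsilon)$, $Q=L^{\alpha-1}X^{-\alpha}$. Suppose that $\varepsilon\to0$, $Q\to\infty$ and $\ln\ln Q=o(L)$. We prove that, with arbitrary coefficients and complex exponents, the least number of terms is asymptotic to $2L\ln Q/(\pi^2(1-\alpha\theta))$. Real exponents require asymptotically $\pi$ times as many terms. The exponents of the series, with the best coefficients, require asymptotically $\nu_0L\sqrt Q$ terms, where $\nu_0$ is explicit. In particular, for $\alpha>1$ and fixed $X$, no sums of $N$ powers converge geometrically: the best error is $\exp\{-(c+o(1))N/\ln N\}$ with an explicit $c$.

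## 1. Introduction

Few stable densities are elementary functions, so in practice they are calculated from integrals or from series. We consider the standard strictly stable law with characteristic function
$$
\hat g(t)=\exp\left\{-|t|^\alpha e^{-i\frac\pi2\alpha\theta\,\mathrm{sign}\,t}\right\},\qquad 0<\alpha\le2,\quad|\theta|\le\min(1,2/\alpha-1).\tag{1}
$$
Its density $g(x)=g(x,\alpha,\theta)$ has an expansion at $x\to\infty$ with partial sums
$$
\frac1\pi\sum_{n=0}^{N-1}\frac{(-1)^{n+1}}{n!}\Gamma(\alpha n+1)\sin\left(\tfrac\pi2\alpha n(1+\theta)\right)x^{-\alpha n-1}.\tag{2}
$$
The expansion goes back to Pollard [1] and Bergström [2]; see also [3]. It converges for $\alpha<1$ and is only asymptotic for $\alpha>1$.

Ament and O'Neil [4] and Saenko [5] use (2) in the tail, where numerical integration becomes unreliable. For an accuracy $\varepsilon$, Saenko defines the threshold coordinate $x_\varepsilon^N$ as the root of
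$$
\frac{x^{-\alpha N-1}}{\pi N!}\left(\Gamma(\alpha N+1)+x^{-\alpha}\Gamma(\alpha N+\alpha+1)\right)=\varepsilon,
$$
and applies (2) for $x\ge x_\varepsilon^N$. He finds that, as $N\to\infty$, the threshold tends to $0$, $1$ or $\infty$ according as $\alpha<1$, $\alpha=1$ or $\alpha>1$. Put $L=\ln(1/\varepsilon)$. When $\varepsilon\to0$ and $L=O(N)$, Stirling's formula gives
$$
x_\varepsilon^N\sim\alpha\,(N/e)^{1-1/\alpha}e^{L/(\alpha N)}.\tag{3}
$$
Thus a number of terms of order $L$ gives a threshold of order $L^{1-1/\alpha}$. For $\alpha\ge1$, further terms do not lower this order.

This raises the question of whether the obstacle lies in the coefficients of (2), in its exponents, or in the density itself. Several earlier works suggest ways around it. In [6] the series are modified by truncating the underlying integrals. A divergent series can also be replaced by a Chebyshev expansion, and the convergence of such expansions on a fixed interval was studied by Miller [7] and Boyd [8, 9]. If the exponents are free as well, the substitution $x=e^t$ leads to approximation by exponential sums. Numerical methods for that problem are given in [10, 11]. Lower bounds in related problems are usually derived from singular values of Hankel operators [12, 13, 14]. We know of no earlier lower bound for a stable density that applies to all choices of exponents, and of no determination of the best threshold.

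We therefore consider all sums of powers that satisfy
$$
\sup_{x\ge X}|g(x)-S(x)|\le\varepsilon,\qquad S(x)=\sum_{j=1}^Nc_jx^{-\lambda_j}.\tag{4}
$$
The coefficients and exponents may depend on $\varepsilon$ and $X$. Let $N_{\mathbb C}(\varepsilon,X)$ be the least possible $N$ when the exponents are complex, so that a conjugate pair counts as two terms. Let $N_{\mathbb R}(\varepsilon,X)$ be the least $N$ when the exponents are real. Let $N_{\rm ser}(\varepsilon,X)$ be the least $N$ when $\lambda_j=\alpha(j-1)+1$, as in (2). The coefficients are arbitrary in all three cases.

The quantity $Q=L^{\alpha-1}X^{-\alpha}$ measures how far $X$ lies below $L^{1-1/\alpha}$. We study the limit
$$
\varepsilon\to0,\qquad Q\to\infty,\qquad\ln\ln Q=o(L).\tag{5}
$$
The last condition is mild: it allows $X$ to be any fixed positive power of $\varepsilon$. For fixed parameters with $\theta\ne-1$ and $(\alpha,\theta)\ne(1,1)$, Theorems 1 and 2 show that in this limit
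$$
N_{\mathbb C}\sim\frac{2L\ln Q}{\pi^2(1-\alpha\theta)},\qquad N_{\mathbb R}\sim\frac{2L\ln Q}{\pi(1-\alpha\theta)},\qquad N_{\rm ser}\sim\nu_0(\alpha,\theta)\,L\sqrt Q.
$$
Each formula is proved by a lower bound and a matching construction. Section 3 derives the best thresholds and compares them with (3). The remainder estimates of [4, 5] are not used in the proofs.

## 2. The approximation of the probability density by a sum of powers

Since $g(-x,\alpha,\theta)=g(x,\alpha,-\theta)$, it is enough to treat $x>0$. From now on the parameters in (1) are fixed and
$$
\theta\ne-1,\qquad(\alpha,\theta)\ne(1,1).\tag{6}
$$
This removes only the laws with no mass on $x>0$ and the degenerate law. Put
$$
\rho=\frac{1+\theta}2,\qquad\gamma=1-\frac1\alpha,\qquad\kappa=\frac\pi2\left(\frac1\alpha-\theta\right),\qquad\beta=\frac{\pi\alpha\rho}{1+\alpha}.
$$
By (6) we have $\rho>0$, $\kappa>0$ and $0<\beta<\pi/2$. We also put
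$$
T=\frac{\ln Q}\alpha=\gamma\ln L-\ln X,\qquad\Omega=\frac L\kappa.
$$
Then (5) says that $L\to\infty$, $T\to\infty$ and $\ln T=o(L)$.

We write $s=\sigma+i\omega$. The constants $C$, and those in $O(\cdot)$, may depend on $\alpha$, $\theta$ and the fixed auxiliary numbers $\delta,\nu,u$. They never depend on the sum $S$.

Let $M(s)$ be the Mellin transform of $g$ on $x>0$, given by (A.1) in the Appendix. In the half-plane $\sigma>-1$ its poles are simple and lie among the points $0$ and $\alpha n+1$, $n\ge1$.

**Lemma 1.** *The following estimates hold.*

1. *In every fixed vertical strip, for $|\omega|\ge1$,*
$$\ln|M(s)|=-\kappa|\omega|+\gamma(\sigma-1)\ln|\omega|+O(1).$$
2. *For $|\sigma|\le1/2$ and $|\omega|\le1$, we have $|M(s)|\le C/|s|$.*
3. *If $\sigma\ge0$, $|s|$ is large, and $s$ is at distance at least $\alpha/2$ from $1+\alpha\mathbb Z$, then*
$$\ln|M(s)|\le-\kappa|\omega|+\gamma\sigma\ln|s|+C\sigma+C\ln|s|.$$

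**Proof.** Item 1 follows from (A.1) and (A.2), since $\pi\rho-\frac\pi2-\frac\pi{2\alpha}=-\kappa$. Item 2 holds because the only possible singularity in that rectangle is a simple pole at $0$. For item 3, the reflection formula gives
$$
M(s)=\frac{\sin(\pi\rho(s-1))}{\sin(\pi(s-1)/\alpha)}\cdot\frac{\Gamma(s-1)}{\Gamma((s-1)/\alpha)}.
$$
The first quotient is $O(e^{\pi(\rho-1/\alpha)|\omega|})$. We apply (A.3) to the second, using $\omega\arg s=\frac\pi2|\omega|+O(\sigma)$. The logarithm of its modulus is $\gamma\sigma\ln|s|-\frac\pi2\gamma|\omega|+O(\sigma+\ln|s|)$. Finally, $\pi(\rho-1/\alpha)-\frac\pi2\gamma=-\kappa$. $\square$

Put $\phi(s)=X^{-s}M(s)$. By Mellin inversion,
$$
g(Xe^t)=\frac1{2\pi i}\int_{\sigma-i\infty}^{\sigma+i\infty}\phi(s)e^{-st}\,ds,\qquad0<\sigma<1+\alpha.\tag{7}
$$
The next lemma constructs the coefficients once the exponents have been chosen. It adapts the classical method of interpolation with prescribed poles [15], in the contour form used for Müntz polynomials [16].

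**Lemma 2.** *Let $K\ge2$ and $N\le K$. Let $\lambda_1,\dots,\lambda_N$ be distinct, with $\Re\lambda_j>0$ and $|\lambda_j|\le K$, and put*
$$
B(s)=\prod_{j=1}^N\frac{s-\lambda_j}{s+\bar\lambda_j}.
$$
*Suppose that $B\phi$ is holomorphic for $0<\sigma\le b$, where $b\ge1$. Let $\mathcal C$ be a vertical line, possibly with a rectangular detour, in the strip $1/K\le\sigma\le b$. Then some sum $S$ with these exponents satisfies*
$$
\sup_{x\ge X}|g(x)-S(x)|\le C\ln K\int_{\mathcal C}|B(s)\phi(s)|\,|ds|.
$$

**Proof.** For $t\ge0$ define
$$
k(z,t)=\frac1{2\pi i}\oint\frac{e^{-st}\,ds}{B(s)(s-z)},
$$
where the contour encloses $z$ and all the $\lambda_j$. This function is entire in $z$. By the residue theorem,
$$
B(z)k(z,t)=e^{-zt}-\sum_{j=1}^N\frac{B(z)\,e^{-\lambda_jt}}{B'(\lambda_j)(z-\lambda_j)}.
$$
Choose
$$
c_j=\frac{X^{\lambda_j}}{2\pi i\,B'(\lambda_j)}\int_{\Re z=1}\frac{B(z)\phi(z)}{z-\lambda_j}\,dz.\tag{8}
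$$
Then (7) gives
$$
g(Xe^t)-S(Xe^t)=\frac1{2\pi i}\int_{\Re z=1}B(z)\phi(z)k(z,t)\,dz.\tag{9}
$$

We now bound $k$ for $\Re z\ge1/K$. The difference $k(z,t)-e^{-zt}$ is the contour integral of $(1/B(s)-1)e^{-st}/(2\pi i(s-z))$. All singularities of this integrand lie in the right half-plane, where it is $O(|s|^{-2})$ at infinity. Hence the contour can be replaced by the imaginary axis.

On that axis every factor $1+2\Re\lambda_j/(s-\lambda_j)$ of $1/B$ has modulus one. Therefore
$$
\left|\frac1{B(i\omega)}-1\right|\le\min\Bigl(2,\sum_j\frac{2K}{|i\omega-\lambda_j|}\Bigr)\le\min\Bigl(2,\frac{4K^2}{|\omega|}\Bigr),
$$
and so
$$
|k(z,t)|\le1+\frac1{2\pi}\int_{\mathbb R}\frac{\min(2,4K^2/|\omega|)}{\sqrt{K^{-2}+(\omega-\Im z)^2}}\,d\omega.
$$
This integral is a convolution of two positive even functions that are non-increasing on $(0,\infty)$. It is thus largest at $\Im z=0$, where it is at most $4\operatorname{arsinh}(2K^3)+4$. Hence $|k(z,t)|\le C\ln K$.

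By this bound and item 1 of Lemma 1, the line in (9) can be moved to $\mathcal C$. The assertion follows. $\square$

For the lower bounds we need a property of every sum that satisfies (4). Such a sum is bounded on $[X,\infty)$. Consequently
$$
\int_0^\infty S(Xe^t)e^{st}\,dt=\sum_j\frac{c_jX^{-\lambda_j}}{\lambda_j-s}
$$
has no poles in $\sigma<0$. After collecting equal exponents and discarding zero terms, we may therefore assume that all $\Re\lambda_j\ge0$. Put $\lambda_0=0$, and for $0<a\le1/2$ let
$$
B_a(s)=\prod_{j=0}^N\frac{s-\lambda_j}{s+\bar\lambda_j+2a}.
$$
This product has modulus one on the line $\sigma=-a$.

**Lemma 3.** *Let (4) hold with all $\Re\lambda_j\ge0$. Then $\phi=G+R$ in the strip $-1<\sigma<0$, where $|R(s)|\le\varepsilon/|\sigma|$ and $B_aG$ extends to a bounded holomorphic function on $\sigma\ge-a$.*

**Proof.** Put
$$
R(s)=\int_0^\infty\left(g(Xe^t)-S(Xe^t)\right)e^{st}\,dt,
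$$
$$
G(s)=\frac{g(0)}s+\int_{-\infty}^0\left(g(Xe^t)-g(0)\right)e^{st}\,dt+\sum_{j=1}^N\frac{c_jX^{-\lambda_j}}{\lambda_j-s}.
$$
The bound for $R$ follows from (4). Since $g'$ is bounded, the integral in $G$ is holomorphic for $\sigma>-1$ and bounded for $\sigma\ge-1/2$. The zeros of $B_a$ cancel the poles of the other terms.

For $0<\sigma<1+\alpha$ we have $\phi(s)=\int_{\mathbb R}g(Xe^t)e^{st}dt$. The first two terms of $G$ continue the part of this integral over $t<0$ to $\sigma>-1$. For $\sigma<0$, the part over $t>0$ equals $R$ plus the last term of $G$. Hence $\phi=G+R$. $\square$

Put $h=\min(1/4,\sqrt L/T)$. In the limit (5),
$$
hT\to\infty,\qquad hT=o(L),\qquad\ln(1/h)=o(L).\tag{10}
$$
At heights of order $L$, the modulus of $\phi$ grows by a factor of about $e^{hT}$ between the lines $\sigma=-2h$ and $\sigma=-h$. The following lemma shows that the exponents of $S$ must account for this growth.

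**Lemma 4.** *Fix $0<\delta<1/2$. In the limit (5), every sum as in Lemma 3 satisfies*
$$
-\ln|B_{2h}(-h+i\omega)|\ge hT-O(1)\qquad\text{for}\quad\delta\Omega\le|\omega|\le(1-\delta)\Omega.
$$

**Proof.** For $|\sigma|\le1/2$ and $|y|\ge1$, item 1 of Lemma 1 gives
$$
\ln|\phi(\sigma+iy)|=\sigma T-\gamma\ln L-\kappa|y|+O\left(1+\left|\ln\frac{|y|}L\right|\right).\tag{11}
$$
By item 2, the upper bound in (11) also holds for $0<|y|<1$.

Put $A=-2hT-\gamma\ln L$, so that $A=o(L)$. By (10), on the lines $\sigma=-2h$ and $\sigma=-h$ we eventually have
$$
\ln|R|\le-L+o(L)\le A-(1-\delta/2)L.\tag{12}
$$
Hence $H=B_{2h}G$ satisfies, for all $y\neq0$,
$$
\ln|H(-2h+iy)|\le A-\kappa\min\left(|y|,(1-\delta/2)\Omega\right)+C+C\left|\ln\frac{|y|}L\right|.\tag{13}
$$

Take $\omega$ in the stated range and write the right side of (13) as $A-\kappa|\omega|+U(y)$. Since $H$ is bounded, the Poisson inequality (A.4) gives
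$$
\ln|H(-h+i\omega)|\le A-\kappa|\omega|+\frac1\pi\int_{\mathbb R}\frac{h\,U(y)\,dy}{h^2+(y-\omega)^2}.
$$
On the interval $|y-\omega|\le\delta\Omega/2$ we have $U(y)=-\kappa(y-\omega)\operatorname{sign}\omega+O(1)$, and the linear term integrates to zero. Outside it, $U(y)\le CL+C|\ln(|y|/L)|$ and the kernel is at most $(y-\omega)^{-2}$. The substitution $y=Ly'$ shows that this part contributes at most $O(1)$. Therefore
$$
\ln|H(-h+i\omega)|\le A-\kappa|\omega|+O(1).\tag{14}
$$

On the other hand, (11) gives
$$
\ln|\phi(-h+i\omega)|=A+hT-\kappa|\omega|+O(1).
$$
Since $\kappa|\omega|\le(1-\delta)L$, (12) shows that $R=o(\phi)$ at this point. The same formula therefore holds for $\ln|G(-h+i\omega)|$. Subtracting (14) from it proves the lemma. $\square$

Each factor of $B$ or $B_a$ is described by the Green function of a half-plane,
$$
w(y;\mu,\sigma)=\frac12\ln\frac{(\mu+\sigma)^2+y^2}{(\mu-\sigma)^2+y^2},\qquad0\le\sigma<\mu.
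$$
This function is even in $y$ and non-increasing in $|y|$. It satisfies
$$
\int_{\mathbb R}w\,dy=2\pi\sigma,\qquad\frac{2\mu\sigma}{\mu^2+\sigma^2+y^2}\le w\le\frac{2\mu\sigma}{(\mu-\sigma)^2+y^2}.\tag{15}
$$
The two inequalities are $\operatorname{artanh}q\ge q$ and $\ln(1+q)\le q$.

**Theorem 1.** *Let the parameters be fixed and satisfy (6). In the limit (5),*
$$
N_{\mathbb C}(\varepsilon,X)\sim\frac{T\Omega}\pi=\frac{2L\ln Q}{\pi^2(1-\alpha\theta)},\qquad N_{\mathbb R}(\varepsilon,X)\sim T\Omega=\frac{2L\ln Q}{\pi(1-\alpha\theta)}.
$$

**Proof.** Fix $0<\delta<1/2$.

*The lower bounds.* Let $S$ satisfy (4), and put $\mu_j=\Re\lambda_j+2h$. Lemma 4 states that
$$
\sum_{j=0}^Nw(\omega-\Im\lambda_j;\mu_j,h)\ge hT(1-o(1)),\qquad\delta\Omega\le|\omega|\le(1-\delta)\Omega.\tag{16}
$$
Integrating over these two intervals and using (15), we obtain
$$
2\pi h(N+1)\ge2(1-2\delta)\Omega\,hT(1-o(1)).
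$$
Thus $N\ge(1-2\delta-o(1))T\Omega/\pi$.

If the exponents are real, we use (16) at the single point $\omega=(1-\delta)\Omega$. For every $\mu>h$,
$$
w(\omega;\mu,h)\le\frac{2h(\mu-h)+2h^2}{(\mu-h)^2+\omega^2}\le\frac h\omega+\frac{2h^2}{\omega^2}.
$$
Thus $N\ge(1-\delta-o(1))T\Omega$.

*A sufficient condition for the upper bounds.* Put $\Omega_1=(1+\delta)\Omega$. Choose $b\in1+\alpha(\mathbb Z+\frac12)$ with $b=\delta^2\Omega_1/2+O(1)$. Suppose that we have $n=O(LT)$ distinct exponents in the right half-plane, of modulus $O(L)$, whose product $B$ satisfies
$$
|B(s)|\le e^{-(1+\delta)T\sigma}\qquad\text{for}\quad0\le\sigma\le b,\quad|\omega|\le\Omega_1.\tag{17}
$$
Add those of the $O(L)$ points $\alpha k+1<b$, $k\ge1$, that are not yet present. This preserves (17) and makes $B\phi$ holomorphic for $0<\sigma\le b$.

Apply Lemma 2 with $K=L^2T$. The contour $\mathcal C$ consists of the rays $\sigma=1/K$, $|\omega|\ge\Omega_1$, the segment $\sigma=b$, $|\omega|\le\Omega_1$, and the two horizontal segments joining them.

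On the rays, $|B|\le1$ and $X^{-1/K}=O(1)$. By item 1 of Lemma 1 they contribute $O(L^Ce^{-(1+\delta)L})$. On the three segments $|s|$ is of order $L$, so item 3 and (17) give
$$
\ln|B\phi|\le-\kappa|\omega|-(\delta T-C)\sigma+C\ln L\le-(1+\delta)L+C\ln L.
$$
In the last step we used $\kappa|\omega|=(1+\delta)L$ on the horizontal segments and $bT/L\to\infty$ on the vertical one. Since $\ln K=o(L)$, the error is $O(L^Ce^{-(1+\delta)L})=o(\varepsilon)$. Hence $n+O(L)$ terms suffice, and it remains to satisfy (17).

*Real exponents.* Take $n=\lceil(1+\delta)^2T\Omega_1\rceil$ distinct points of $[\Omega_1,\Omega_1+1]$. For each such point $\lambda$, for $s$ in the rectangle of (17), and for large $L$,
$$
w(\omega;\lambda,\sigma)\ge\frac{2\sigma}{(2+\delta)\lambda}\ge\frac\sigma{(1+\delta)\Omega_1}.
$$
Summation gives (17). Thus $N_{\mathbb R}\le((1+\delta)^3+o(1))T\Omega$.

*Complex exponents.* Take the points $2b+ik\Delta$ with integer $k$, where
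$$
\Delta=\frac{2\pi(1-\delta)}{(1+\delta)T},\qquad|k|\Delta\le(1+\delta)\Omega_1.
$$
For $s$ in the rectangle, write $w(y)=w(y;2b,\sigma)$. Then $-\ln|B(s)|=\sum_kw(\omega-k\Delta)$, and $w(y)\le4b\sigma/(b^2+y^2)$ by (15).

Since $w$ is non-increasing in $|y|$, the sum over all integers $k$ is at least $2\pi\sigma/\Delta-w(0)$. The omitted integers satisfy $|\omega-k\Delta|>\delta\Omega_1$, so their terms total at most $\frac2\Delta\int_{\delta\Omega_1-\Delta}^\infty w(y)\,dy$. Therefore
$$
-\ln|B(s)|\ge\frac\sigma\Delta\left(2\pi-\frac{4\Delta}b-\frac{8b}{\delta\Omega_1-\Delta}\right)=\frac\sigma\Delta\left(2\pi-4\delta-o(1)\right).
$$
This is eventually at least $2\pi(1-\delta)\sigma/\Delta=(1+\delta)T\sigma$, which is (17). Counting the points gives
$$
N_{\mathbb C}\le\left(\frac{(1+\delta)^3}{1-\delta}+o(1)\right)\frac{T\Omega}\pi.
$$
Letting $\delta\to0$ in the four bounds completes the proof. $\square$

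We turn to the exponents of the series (2). For them the products in Lemmas 2 and 3 are quotients of Gamma functions. Put $p=1+1/\alpha$, so that $p\beta=\pi\rho$.

**Lemma 5.** *Fix $\nu>0$ and let $N=\lceil\nu L\sqrt Q\rceil$. Let $a=0$ or $a=2h$, and put*
$$
P(s)=\prod_{n=0}^{N-1}\frac{s-\alpha n-1}{s+\alpha n+1+2a},\qquad u_0=(\alpha\nu^2)^{1/(1+\alpha)}\cos\beta,\qquad m(u)=pu\left(\ln\frac u{u_0}-1\right).
$$
*In the limit (5), for every fixed $u>0$,*
$$
\int_{\mathbb R}|(P\phi)(uL+i\omega)|\,d\omega\le e^{L(m(u)+o(1))},\qquad|(P\phi)(uL+iuL\tan\beta)|=e^{L(m(u)+o(1))}.
$$

**Proof.** From (A.1) we obtain
$$
P(s)\phi(s)=\frac{(-1)^{N+1}}{\pi\alpha}X^{-s}\sin(\pi\rho(s-1))\,\Gamma(s)\,\Gamma\left(\frac{1+2a+s}\alpha\right)\frac{\Gamma\left(N+\frac{1-s}\alpha\right)}{\Gamma\left(N+\frac{1+2a+s}\alpha\right)}.
$$
Let $\sigma=uL$, so that $\sigma=o(N)$, and let $\psi=\Gamma'/\Gamma$. Since $|\Gamma(\bar z)|=|\Gamma(z)|$, the logarithm of the modulus of the last quotient equals
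$$
-\int_{N+(1-\sigma)/\alpha}^{N+(1+2a+\sigma)/\alpha}\Re\psi(\xi+i\omega/\alpha)\,d\xi.
$$
Here $\xi\sim N$, and the integrand is $\ln|\xi+i\omega/\alpha|+o(1)$. Also $a\ln N=o(L)$ by (10). The displayed quantity is therefore at most $-(2\sigma/\alpha)\ln N+o(L)$ uniformly in $\omega$, with equality when $\omega=O(L)$.

Write $s=Lz$ with $z=u+iv$. We apply (A.3) to the other two Gamma functions and use $N^2X^\alpha\sim\nu^2L^{1+\alpha}$. The terms containing $L\ln L$ cancel, and we get
$$
\ln|P\phi|\le Lf(v)+o(L)+O(\ln|s|),\tag{18}
$$
$$
f(v)=p\left(u\ln|z|-v\arg z-u\right)+\pi\rho|v|-\frac u\alpha\ln(\alpha\nu^2).
$$
This is uniform in $v$, and equality holds for each fixed $v\ne0$.

The function $f$ is even, and $f'(v)=p(\beta-\arg z)$ for $v>0$. Its maximum is attained at $v=u\tan\beta$ and equals $m(u)$. This proves the second assertion. As $v\to\infty$, the derivative tends to $p(\beta-\pi/2)<0$. Integrating the exponential of (18) therefore gives the first assertion. $\square$

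**Theorem 2.** *Let the parameters be fixed and satisfy (6). In the limit (5),*
$$
N_{\rm ser}(\varepsilon,X)\sim\nu_0L\sqrt Q,\qquad\nu_0=\frac1{\sqrt\alpha}\left(\frac{1+\alpha}\alpha\cos\frac{\pi\alpha(1+\theta)}{2(1+\alpha)}\right)^{-(1+\alpha)/2}.
$$

**Proof.** We use the notation of Lemma 5. The function $m$ is strictly convex, and its minimum is
$$
m(u_0)=-pu_0=-(\nu/\nu_0)^{2/(1+\alpha)}.\tag{19}
$$

*The upper bound.* Let $\nu>\nu_0$ and $a=0$. Then $P\phi$ is holomorphic for $0<\sigma<\alpha N+1$. Apply Lemma 2 with $B=P$, $K=2N$ and the line $\sigma=u_0L$. We have $\ln K=O(T+\ln L)=e^{o(L)}$. By Lemma 5 the error is at most $e^{L(m(u_0)+o(1))}$, which is $o(\varepsilon)$ by (19).

*The lower bound.* Suppose that $N_{\rm ser}\le N=\lceil\nu L\sqrt Q\rceil$ along some sequence satisfying (5). We must show that $\nu\ge\nu_0$. The argument borrows the exponential tilting used for lower bounds in large deviations [17].

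Adding zero terms, we may assume that $S$ has all $N$ exponents. Take $a=2h$, so that $B_a(s)=sP(s)/(s+2a)$. Define
$$
\Psi(s)=\frac{B_a(s)\phi(s)}{(s+1)^2},\qquad\eta(t)=\frac1{2\pi i}\int_{\sigma-i\infty}^{\sigma+i\infty}\Psi(s)e^{-st}\,ds.
$$
The function $\Psi$ is holomorphic for $-a\le\sigma<\alpha N+1$ and decays exponentially as $|\omega|\to\infty$. Hence $\eta$ does not depend on $\sigma$ in this range. Taking $\sigma=uL$ and using Lemma 5, we obtain for every fixed $u>0$
$$
|\eta(t)|\le e^{L(m(u)-ut+o(1))}\qquad\text{uniformly in }t\in\mathbb R.\tag{20}
$$

Now take $\sigma=-a$ and $t\ge0$, and substitute $\phi=G+R$ from Lemma 3. The integral containing $G$ vanishes, as one sees by closing the contour to the right. Since $\int_{\mathbb R}|1-a+i\omega|^{-2}d\omega\le2\pi$, the integral containing $R$ gives
$$
|\eta(t)|\le\frac\varepsilon a\,e^{at},\qquad t\ge0.\tag{21}
$$

Fix $\delta>0$, and put $u_1=u_0+\delta$, $u_2=u_0+2\delta$ and $\tau=m'(u_2)>0$. By Fourier inversion, $\Psi(s)=\int_{\mathbb R}\eta(t)e^{st}dt$ on the line $\sigma=u_1L$. At the point $s=u_1L(1+i\tan\beta)$, Lemma 5 therefore gives
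$$
e^{L(m(u_1)+o(1))}\le\int_{\mathbb R}|\eta(t)|e^{u_1Lt}\,dt.
$$
For $t<0$ we use (20) with $u=u_0$. For $0\le t\le\tau$ we use (21) and (10). For $t>\tau$ we use (20) with $u=u_2$. The result is
$$
m(u_1)\le\max\left\{m(u_0),\ u_1\tau-1,\ m(u_2)-\delta m'(u_2)\right\}.
$$
The first and third numbers are less than $m(u_1)$, because $m$ is strictly convex with its minimum at $u_0$. Hence $m(u_1)\le u_1\tau-1$. As $\delta\to0$ we have $\tau\to0$, so $m(u_0)\le-1$. By (19), $\nu\ge\nu_0$. $\square$

For $\alpha>1$, condition (5) holds with $X$ fixed. Let $E_N^{\mathbb C}$, $E_N^{\mathbb R}$ and $E_N^{\rm ser}$ be the infima of the error in (4) over sums of $N$ terms in the three classes.

**Corollary 1.** *Let $1<\alpha\le2$, an admissible $\theta$ and $X>0$ be fixed. As $N\to\infty$,*
$$
\ln\frac1{E_N^{\mathbb C}}\sim\frac{\pi^2(1-\alpha\theta)}{2(\alpha-1)}\frac N{\ln N},\qquad\ln\frac1{E_N^{\mathbb R}}\sim\frac{\pi(1-\alpha\theta)}{2(\alpha-1)}\frac N{\ln N},
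$$
$$
\ln\frac1{E_N^{\rm ser}}\sim\frac{1+\alpha}\alpha\left(\alpha X^\alpha N^2\right)^{1/(1+\alpha)}\cos\beta.
$$

**Proof.** Here $\ln Q\sim(\alpha-1)\ln L$ and $L\sqrt Q=L^{(1+\alpha)/2}X^{-\alpha/2}$. Take $L$ equal to $1-\delta$ or $1+\delta$ times the stated right side. By Theorems 1 and 2, for large $N$ the accuracy $e^{-L}$ is attainable with $N$ terms in the first case and unattainable in the second. $\square$

The last condition in (5) cannot simply be omitted.

**Remark 1.** *Let (6) hold. If $\varepsilon\to0$ and $\ln T\ge3L$, then $N_{\mathbb C}=O(\varepsilon^{-2}\ln^3T)=o(T)$. Thus the first formula of Theorem 1 fails in this range.*

**Proof.** We use Maurey's sampling argument [18]. Take $\sigma=1/T$ in (7), so that $X^{-\sigma}=O(1)$. By Lemma 1, the part $|\omega|>2\Omega$ of the integral is $o(\varepsilon)$ for $t\ge0$, and
$$
V=\frac1{2\pi}\int_{-2\Omega}^{2\Omega}|\phi(\sigma+i\omega)|\,d\omega=O(\ln T).
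$$
Let $\xi$ have density proportional to $|\phi(\sigma+i\xi)|$ on $[-2\Omega,2\Omega]$. The remaining part of (7) is the expectation of $Ve^{i\arg\phi(\sigma+i\xi)}e^{-(\sigma+i\xi)t}$. The average of $n$ independent copies is a sum of at most $n$ powers of $x$.

The expectation and the average are both $o(\varepsilon)$ for $t\ge T^2$. On $t\ge0$ both have Lipschitz constant $O(\ln^2T)$. Since $\varepsilon\ge T^{-1/3}$, it suffices that they differ by at most $\varepsilon/2$ on a grid of step $1/T$ in $[0,T^2]$. By Hoeffding's inequality, applied to the real and imaginary parts, this fails with probability at most $4(T^3+1)\exp\{-n\varepsilon^2/(32V^2)\}$. That probability is less than one for some $n=O(\varepsilon^{-2}\ln^3T)$. $\square$

## 3. Calculation of the best threshold coordinate

We now return to the threshold of [5]. For each of the three classes $*\in\{\mathbb C,\mathbb R,{\rm ser}\}$, the best threshold available with $N$ terms is
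$$
X_*=\inf\{X>0:N_*(\varepsilon,X)\le N\}.
$$

**Corollary 2.** *Let the parameters be fixed and satisfy (6), and let $\varepsilon\to0$.*

1. *If $N=O(L)$, then $X_{\mathbb C}\ge cL^{1-1/\alpha}$ for some $c>0$ and all small $\varepsilon$. In particular, when $N$ is of order $L$, no sum of $N$ powers improves $x_\varepsilon^N$ by more than a bounded factor.*
2. *If $N/L\to\infty$ and $\ln N=o(L)$, then*
$$
X_{\rm ser}\sim L^\gamma\left(\frac{\nu_0L}N\right)^{2/\alpha},\qquad X_{\mathbb R}=L^\gamma e^{-(\kappa+o(1))N/L},\qquad X_{\mathbb C}=L^\gamma e^{-(\pi\kappa+o(1))N/L}.
$$

**Proof.** The numbers $N_*(\varepsilon,X)$ are non-increasing in $X$. If item 1 fails, then $X_{\mathbb C}=o(L^\gamma)$ along some sequence. The point $X=\max(2X_{\mathbb C},L^{\gamma-1})$ then satisfies (5), while $N_{\mathbb C}(\varepsilon,X)\le N=O(L)$. This contradicts Theorem 1. The comparison with $x_\varepsilon^N$ follows from (3).

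For item 2, apply Theorem 2 with $Q=(1\pm\delta)(N/(\nu_0L))^2$. Apply Theorem 1 with $T=(1\pm\delta)\kappa N/L$ for real exponents, and with $T=(1\pm\delta)\pi\kappa N/L$ for complex ones. All these choices satisfy (5). Eventually $N$ terms suffice for the minus sign and do not suffice for the plus sign. Now let $\delta\to0$. $\square$

Under the assumptions of item 2, put $r=N/L$. The four thresholds compare as follows.

| Coefficients | Exponents | Threshold divided by $L^{1-1/\alpha}$ |
|---|---|---|
| those of (2), threshold $x_\varepsilon^N$ | $\alpha n+1$ | $(1+o(1))\,\alpha(r/e)^{1-1/\alpha}$ |
| best | $\alpha n+1$ | $(1+o(1))\,(\nu_0/r)^{2/\alpha}$ |
| best | best real | $e^{-(\kappa+o(1))r}$ |
| best | best complex | $e^{-(\pi\kappa+o(1))r}$ |

Only the first row distinguishes the cases $\alpha<1$, $\alpha=1$ and $\alpha>1$. In this range, the three behaviours found in [5] are therefore caused by the coefficients of (2). Replacing those coefficients by (8), while keeping the same powers, lowers the threshold by a factor of order $r^{1+1/\alpha}$ for every $\alpha$.

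## 4. Discussion

The constants in Theorem 1 have a simple interpretation. In the variable $t=\ln(x/X)$, the frequencies that matter at accuracy $\varepsilon$ are $|\omega|\le\Omega$. By (11), most of them behave as though delayed by a time $T$. The number $T\Omega/\pi$ is the corresponding product of time and bandwidth. Complex exponents can be spread evenly along the band. A real exponent is always centred at frequency zero, and at the edge of the band it supplies a delay of at most about $1/\Omega$. This is the source of the factor $\pi$.

The closest earlier lower bounds that we know of concern rational approximation of delay systems [13] and of Blaschke products [14]. The passage to a meromorphic function in Lemma 3 is the elementary direction of the theory of Adamjan, Arov and Krein [12]. In the present problem the relevant singular values would be exponentially small. Lemma 4 avoids estimating them. Because it is a pointwise inequality, it also separates real exponents from complex ones.

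Theorem 2 is closer to classical work. For Stieltjes functions whose asymptotic coefficients grow like $(n!)^q$, Boyd [9] placed the exponent of convergence of the Chebyshev series between $1-q/2$ and $2/(q+2)$. The exponent $2/(1+\alpha)$ in Corollary 1 is his upper value with $q=\alpha-1$. For $\alpha=2$ and fixed $X$, the formula for $E_N^{\rm ser}$ agrees with the usual saddle point calculation for an essential singularity at an endpoint; compare [7]. Theorem 2 supplies the constant for all parameters satisfying (6), a lower bound valid for every large $N$, and the dependence on a moving endpoint $X$.

The results have several limitations. They concern the absolute error of a single sum on the whole of $[X,\infty)$. They do not restrict piecewise approximations or quadrature methods such as [4, 19]. They count terms in exact arithmetic, and the size of the coefficients (8) has not been estimated. No uniformity in $(\alpha,\theta)$ is claimed, and the exact constants for bounded $Q$ are not determined here.

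## 5. Conclusion

For fixed parameters satisfying (6), we have found the asymptotically least number of powers that represent a strictly stable density in the limit (5). When the number of terms is of order $\ln(1/\varepsilon)$, Saenko's threshold can be improved by at most a bounded factor. Moving further, to $X=L^{1-1/\alpha}Q^{-1/\alpha}$, costs a number of terms of order $L\sqrt Q$ with the exponents of the series, and of order $L\ln Q$ with free exponents. Real exponents are asymptotically $\pi$ times as expensive as complex ones. In each class the leading term is attained by explicit exponents with the coefficients (8).

## Appendix A. The Mellin transform and auxiliary formulas

Under (6) we have $|\alpha\theta|<1$. Hence $(1+|t|)\hat g(t)$ is integrable, and $g$ and $g'$ are bounded. Zolotarev's formula [3, §2.6] states that
$$
\int_0^\infty x^zg(x)\,dx=\frac{\sin(\pi\rho z)}{\sin(\pi z)}\,\frac{\Gamma(1-z/\alpha)}{\Gamma(1-z)},\qquad-1<\Re z<\alpha.
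$$
By the reflection formula, for $0<\sigma<1+\alpha$,
$$
M(s)=\int_0^\infty x^{s-1}g(x)\,dx=\frac1\pi\sin(\pi\rho(s-1))\,\Gamma(s-1)\,\Gamma\left(1+\frac{1-s}\alpha\right).\tag{A.1}
$$
The right side defines $M$ in the rest of the plane.

We use two standard forms of Stirling's formula. For bounded $\sigma$ and $|\omega|$ bounded away from zero,
$$
\ln|\Gamma(s)|=\left(\sigma-\tfrac12\right)\ln|\omega|-\tfrac\pi2|\omega|+O(1).\tag{A.2}
$$
For bounded real $c$, $\sigma\ge0$ and $|s|\to\infty$,
$$
\ln|\Gamma(s+c)|=\sigma\ln|s|-\omega\arg s-\sigma+O(\ln|s|).\tag{A.3}
$$
In the latter range we also have $\psi(s)=\ln s+O(1/|s|)$.

Finally, if $H$ is bounded and holomorphic on $\sigma\ge\sigma_0$, then for $h>0$ the Poisson inequality [20, Chapter II] gives
$$
\ln|H(\sigma_0+h+i\omega)|\le\frac1\pi\int_{\mathbb R}\frac{h\,\ln|H(\sigma_0+iy)|}{h^2+(y-\omega)^2}\,dy.\tag{A.4}
$$

## References

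1. H. Pollard, The representation of $e^{-x^\lambda}$ as a Laplace integral, Bull. Amer. Math. Soc. 52 (1946) 908–910.
2. H. Bergström, On some expansions of stable distribution functions, Ark. Mat. 2 (1952) 375–378.
3. V. M. Zolotarev, One-dimensional Stable Distributions, Amer. Math. Soc., 1986.
4. S. Ament, M. O'Neil, Accurate and efficient numerical calculation of stable densities via optimized quadrature and asymptotics, Stat. Comput. 28 (2018) 171–185.
5. V. V. Saenko, The calculation of the probability density of a strictly stable law at large $X$, arXiv:2303.03016.
6. K. Arias-Calluari, F. Alonso-Marroquin, M. S. Harré, Closed-form solutions for the Lévy-stable distribution, arXiv:1712.04269.
7. G. F. Miller, On the convergence of the Chebyshev series for functions possessing a singularity in the range of representation, SIAM J. Numer. Anal. 3 (1966) 390–409.
8. J. P. Boyd, The rate of convergence of Chebyshev polynomials for functions which have asymptotic power series about one endpoint, Math. Comp. 37 (1981) 189–195.
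9. J. P. Boyd, A Chebyshev polynomial rate-of-convergence theorem for Stieltjes functions, Math. Comp. 39 (1982) 201–206.
10. G. Beylkin, L. Monzón, On approximation of functions by exponential sums, Appl. Comput. Harmon. Anal. 19 (2005) 17–48.
11. A. Kuznetsov, A. Mohammadioroojeh, Approximating functions on $\mathbb R^+$ by exponential sums, arXiv:2508.19095.
12. V. M. Adamjan, D. Z. Arov, M. G. Krein, Analytic properties of Schmidt pairs for a Hankel operator and the generalized Schur–Takagi problem, Math. USSR-Sb. 15 (1971) 31–73.
13. K. Glover, J. Lam, J. R. Partington, Rational approximation of a class of infinite-dimensional systems I: Singular values of Hankel operators, Math. Control Signals Systems 3 (1990) 325–344.
14. L. Baratchart, S. Chevillard, T. Qian, Minimax principle and lower bounds in $H^2$-rational approximation, arXiv:1501.01161.
15. J. L. Walsh, Interpolation and Approximation by Rational Functions in the Complex Domain, Amer. Math. Soc., 1935.
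16. P. Borwein, T. Erdélyi, Polynomials and Polynomial Inequalities, Springer, 1995.
17. A. Dembo, O. Zeitouni, Large Deviations Techniques and Applications, 2nd ed., Springer, 1998.
18. G. Pisier, Remarques sur un résultat non publié de B. Maurey, Séminaire d'Analyse Fonctionnelle 1980–1981, École Polytechnique, exposé V.
19. S. Boyarchenko, S. Levendorskiĭ, Conformal accelerations method and efficient evaluation of stable distributions, revisited, arXiv:1808.04321.
20. J. B. Garnett, Bounded Analytic Functions, Academic Press, 1981.
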